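# Doubly logarithmic bounds on the number of Nesterov–Todd systems in symmetric optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Started at the identity, the algorithm of Takács and Darvay solves a symmetric optimization problem of rank $r$ with $O(\sqrt r\log(r/\epsilon))$ Nesterov–Todd systems, whatever the dimension. We study how far the dependence on $\epsilon$ in such a bound can be reduced. We consider deterministic methods that see the constraints only through these systems, with arbitrary scaling points and right-hand sides, and we count only the systems. For every $r\ge4$, at least $(1-o(1))\log_3\log(1/\epsilon)$ systems are needed in the worst case. Conversely, $r^{O(1)}(\log\log(1/\epsilon))^2$ systems suffice for small $\epsilon$, without strict complementarity or nondegeneracy. For fixed $r\geq4$ and $0<\chi\le 2/3$, the exact order is $\log\log(1/\epsilon)$ on problems having an optimal pair whose Lorentz blocks have trace at least $\chi$.

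**KEYWORDS** Symmetric optimization; interior-point methods; search directions; oracle complexity

## 1. Introduction

Since the work of Karmarkar [1], interior-point methods (IPMs) have been judged by the number of linear systems that they solve. Nesterov and Todd [2] extended primal–dual IPMs from linear optimization (LO) to self-scaled cones. Faybusovich [3] and Schmieta and Alizadeh [4] treated the resulting symmetric optimization (SO) problems by means of Euclidean Jordan algebras. The iteration bounds for SO depend on the rank $r$ of the algebra, while its dimension may be arbitrarily large.

Darvay [5] obtained new search directions by transforming the centring equation. Darvay and Takács [6] proposed the transformation $\varphi(v^2)=\varphi(v)$ for LO, and Takács and Darvay [7] carried it over to SO. For $\varphi(t)=t^2$ and the starting point $x^0=s^0=e$, they proved the bound $O(\sqrt r\log(r/\epsilon))$ [7, Corollary 6.8]. Every choice of $\varphi$ leads to the same Nesterov–Todd (NT) system with a different right-hand side. It is therefore natural to ask how many NT systems are needed when the right-hand sides, and even the scaling points, may be chosen freely.

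The lower bounds of Todd and Ye [8] and Allamigeon et al. [9] concern restricted classes of IPMs for LO. They do not answer this question, since in LO $r$ freely chosen systems determine the whole problem. On the positive side, Luo et al. [10] proved superlinear convergence for semidefinite optimization, but this result is asymptotic and needs strict complementarity. Renegar [11] achieved a $\log\log(1/\epsilon)$ dependence for semialgebraic problems, at a cost exponential in the number of variables. The closest earlier result is due to Ye [12], who minimized a quadratic function over one ball with $O(\log\log(1/\epsilon))$ linear systems.

We give lower and upper bounds for deterministic methods that start at $e$ and learn the constraints only from NT systems.

- Already for a product of two Lorentz cones of sufficiently large dimension, $(1-o(1))\log_3\log(1/\epsilon)$ systems are necessary. No neighbourhood or step length rule is assumed. Thus, unlike in LO and semidefinite optimization, no bound in terms of the rank alone is possible.
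- For every symmetric cone and small $\epsilon$, $r^{O(1)}(\log\log(1/\epsilon))^2$ systems are sufficient. We know of no earlier bound for general SO that is polynomial in the rank, independent of the dimension and of the data, and of order $o(\log(1/\epsilon))$.
- The square disappears if the Lorentz blocks of some optimal pair have traces above a given positive constant. For fixed rank $r\ge4$ and a constant at most $2/3$, the two bounds then have the same order.

The upper bound counts NT systems only and is not a bound on arithmetic cost. Its algorithm solves auxiliary problems exactly, and it uses right-hand sides that do not come from a function $\varphi$.

Several ideas are borrowed. The lower bound combines the resisting rotations of Nemirovsky [13] with an interpolation argument of the kind used for root-finding by Brent et al. [14]. Like Ye's method, the algorithm joins a search on a logarithmic scale to a fast local phase. The search uses the tropical medians of Comăneci and Joswig [15], in the spirit of Chen et al. [16]. The local phase resembles the subspace method of Kangal et al. [17], and the final averaging is an accuracy certificate in the sense of Nemirovski et al. [18].

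Section 2 recalls the algebraic facts that we need, and Section 3 describes the problem and the admissible methods. The lower bound is proved in Section 4. The algorithm is stated in Section 5 and analysed in Section 6. Section 7 lists what remains open.

## 2. Euclidean Jordan algebras and their Lorentz factors

The following facts can be found in Faraut and Korányi [19]. Let $V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $K$ and quadratic representation $P$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|$.

The algebra is a direct sum of simple ideals. We call those of rank two *Lorentz factors* and denote them by $V_1,\dots,V_n$. Let $V_R$ be the sum of the other simple ideals, with cone $K_R$. The components of $x$ are written $x_R,x_1,\dots,x_n$.

Let $H_i$ be the space of traceless elements of $V_i$. We write $x_i=(t_i(x),\bar x_i)$, where $t_i(x)=\operatorname{tr}(x_i)/\sqrt2$ and $\bar x_i\in H_i$. Then $e_i=(\sqrt2,0)$ and
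$$\langle x_i,s_i\rangle=t_i(x)t_i(s)+\langle\bar x_i,\bar s_i\rangle,\qquad x_i\in K\iff\|\bar x_i\|\le t_i(x).$$
The component of $P(w)z$ in $H_i$ is
$$\det(w_i)\,\bar z_i+\langle w_i,z_i\rangle\,\bar w_i. \tag{1}$$

Put $V_0=\{x:\bar x_1=\dots=\bar x_n=0\}$. By the classification of simple algebras, $\dim V_0\le3r^2$. Hence only the spaces $H_i$ can be large compared with the rank. A *block subspace* is a subspace $V_0\oplus H_1'\oplus\dots\oplus H_n'$ with $H_i'\subseteq H_i$.

## 3. The SO problem and the NT systems

Consider the pair
$$\min\{\langle c,x\rangle:Ax=b,\ x\in K\},\qquad\max\{b^Ty:A^Ty+s=c,\ s\in K\}.$$
As in [7, Corollary 6.8], we assume that $x^0=s^0=e$ is feasible. The vector $y$ only parametrizes $s$, so we omit it. With $\mathcal L=\ker A$, a pair $(x,s)$ is feasible if
$$x\in(e+\mathcal L)\cap K,\qquad s\in(e+\mathcal L^\perp)\cap K.$$
For all $x\in e+\mathcal L$ and $s\in e+\mathcal L^\perp$ we have
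$$\langle x,s\rangle=\operatorname{tr}x+\operatorname{tr}s-r. \tag{2}$$
On the feasible set, the primal objective differs from $\operatorname{tr}x$ by a constant. We call the minimum of $\operatorname{tr}x$ the *optimal value*. Since both problems are strictly feasible, an optimal pair with zero gap exists. An *$\epsilon$-solution* is a feasible pair with $\langle x,s\rangle\le\epsilon$.

For $w\in\operatorname{int}K$ and $h\in V$, the *NT system* $(w,h)$ is
$$\Delta x\in\mathcal L,\qquad\Delta s\in\mathcal L^\perp,\qquad\Delta x+P(w)\Delta s=h. \tag{3}$$
It has a unique solution because $P(w)$ is positive definite. System (21) of [7] is the case $h=\sqrt\mu\,P(w)^{1/2}p_v$.

**Definition 1:** A *method* is a deterministic procedure that knows $V$ and obtains information about $\mathcal L$ only from the solutions of NT systems. It may choose each system in view of the earlier solutions. All its other computations are exact and are not counted.

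This covers the algorithm of [7]. It also covers every variant that selects $\varphi$, $\mu$ and the step lengths from the iterates and directions computed so far.

**Definition 2:** For $0\le\chi\le1$, let $\mathcal P(V,\chi)$ be the class of problems having an optimal pair with $\operatorname{tr}x_i\ge\chi$ and $\operatorname{tr}s_i\ge\chi$ for $i=1,\dots,n$. Let $\mathcal N(r,\chi,\epsilon)$ be the least $k$ such that, for every $V$ of rank $r$, some method finds an $\epsilon$-solution of each problem in $\mathcal P(V,\chi)$ with at most $k$ NT systems.

The class $\mathcal P(V,0)$ contains all problems. Our first lemma shows that a dependence on $\epsilon$ can only arise from two or more Lorentz factors.

**Lemma 3.1:** *If $n\le1$, then $3r^2$ NT systems suffice to find an optimal pair.*

***Proof:*** Solve (3) with $w=e$ for all $h$ in a basis of $V_0$. Let $L$ and $M$ be the spans of the resulting vectors $\Delta x$ and $\Delta s$. If $n=0$, then $L=\mathcal L$ and $M=\mathcal L^\perp$.

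If $n=1$, every point $(x,s)$ of the central path satisfies $\bar x_1+\omega\bar s_1=0$ for some $\omega>0$. Then $(x-e)+\omega(s-e)\in V_0$, so $x\in e+L$ and $s\in e+M$. The same holds for a limit point of the path as $\mu\to0$. In both cases, minimizing (2) over $((e+L)\cap K)\times((e+M)\cap K)$ gives an optimal pair. □

## 4. A lower bound for arbitrary search directions

Fix an integer $k\ge0$ and put $N=2k+3$. Let $V=V_1\oplus V_2$ with $\dim H_i\ge N+2k$. Let $\mathcal F$ be the space of real functions on the nodes $\gamma_l=1+l/N$, $l=1,\dots,N$, and let $\gamma\in\mathcal F$ be the identity function. For positive weights $\nu_l$ with sum one, write $\nu[f]=\sum_l\nu_lf(\gamma_l)$.

A *model* consists of such weights and two linear maps $J_i:\mathcal F\to H_i$ with
$$\langle J_1f,J_1g\rangle=\nu[\gamma fg],\qquad\langle J_2f,J_2g\rangle=\nu[fg]. \tag{4}$$
It defines the problem whose subspace $\mathcal L$ consists of the vectors
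$$\big(-\vartheta,\ J_1f;\ -\vartheta,\ J_2(\vartheta-f)\big),\qquad\vartheta\in\mathbb R,\ f\in\mathcal F. \tag{5}$$
By (4), $\mathcal L^\perp$ consists of the vectors
$$\big(\tau_1,\ J_1g+\zeta_1;\ \tau_2,\ J_2(\gamma g)+\zeta_2\big),\qquad g\in\mathcal F,\quad\zeta_i\perp J_i\mathcal F,\quad\tau_1+\tau_2=\nu[\gamma g]. \tag{6}$$
For $\omega>0$ define
$$\phi(\omega)=\nu\left[\frac{\gamma\omega}{(1+\omega)(\gamma+\omega)}\right],\qquad\psi(\omega)=(1+\omega)^2\phi'(\omega)=\nu\left[\frac{\gamma(\gamma-\omega^2)}{(\gamma+\omega)^2}\right].$$

We begin by solving this problem.

**Lemma 4.1:** *The function $\psi$ is $2$-Lipschitz and has exactly one zero, which maximizes $\phi$. Outside $[1/2,2]$ we have $|\psi|\ge1/8$. The number $\kappa=(\max\phi)^{1/2}$ lies in $[1/2,1]$. The problem belongs to $\mathcal P(V,2/3)$ and has optimal value $4\kappa/(1+\kappa)$.*

***Proof:*** We have $\psi'(\omega)=-2\nu[\gamma^2(1+\omega)/(\gamma+\omega)^3]\in[-2,0)$. Since $1\le\gamma\le2$, we have $\psi\ge1/3$ for $\omega\le1/2$ and $\psi\le-1/8$ for $\omega\ge2$. Also $\phi\le1$ and $\phi(1)\ge1/4$. This proves the claims on $\psi$ and $\kappa$.

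Let $\omega$ be the zero of $\psi$ and put $f=\omega/(\gamma+\omega)$, so that $\gamma f=\omega(1-f)$. Then
$$\|J_2(1-f)\|^2-\|J_1f\|^2=\psi(\omega)=0,$$
$$\|J_1f\|^2+\omega\|J_2(1-f)\|^2=\nu[\gamma f]=(1+\omega)\kappa^2.$$
Hence both norms equal $\kappa$. By (5) and (6), the vectors
$$x=\frac{\sqrt2}{1+\kappa}\big(\kappa,\,J_1f;\ \kappa,\,J_2(1-f)\big),$$
$$s=\frac{2\sqrt2}{\kappa(1+\kappa)(1+\omega)}\big(\kappa,\,-J_1f;\ \omega\kappa,\,-\omega J_2(1-f)\big)$$
are feasible. They satisfy $\langle x,s\rangle=0$, so they are optimal. Each block of $x$ has trace $2\kappa/(1+\kappa)\ge2/3$. Each block of $s$ has trace at least $4\min\{1,\omega\}/((1+\kappa)(1+\omega))\ge2/3$. □

For positive numbers $\omega_1,\dots,\omega_k$, which the method will determine one at a time, put
$$q_j(\gamma)=\frac{\gamma+\omega_j}{2+\omega_j},\qquad Q_j=q_1\cdots q_j,\qquad\mathcal R_j=\{p/Q_j:\ p\text{ a polynomial},\ \deg p\le j\}\subseteq\mathcal F.$$
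Here $Q_0=1$. Note that $0<q_j\le1$ on the nodes and $1\in\mathcal R_0\subseteq\mathcal R_1\subseteq\cdots$.

Let $\pi(\gamma)=\prod_l(\gamma-\gamma_l)$ and $\sigma=N^{-N-1}$. To *perturb $\nu$ by a polynomial $S$* means to add $\sigma S(\gamma_l)/\pi'(\gamma_l)$ to each $\nu_l$. The next lemma describes the perturbations that we use.

**Lemma 4.2:** *Let $S=Q_j^2q_{j+1}$ with $j<k$, or $S=\pm Q_j^2$ with $j=k$. Perturbing $\nu$ by $S$ changes each weight by at most $N^{-2}$. It preserves $\nu[fg]$ and $\nu[\gamma fg]$ for $f,g\in\mathcal R_j$, and in particular the sum of the weights. It adds to $\phi(\omega)$ the quantity*
$$\frac{\sigma\omega^2}{1+\omega}\cdot\frac{S(-\omega)}{\pi(-\omega)}. \tag{7}$$

***Proof:*** The first claim follows from $|S(\gamma_l)|\le1$ and $|\pi'(\gamma_l)|\ge N^{1-N}$. For a polynomial $p$ of degree at most $N-1$,
$$\frac{p(z)}{\pi(z)}=\sum_l\frac{p(\gamma_l)}{\pi'(\gamma_l)(z-\gamma_l)}.$$
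Multiplying by $z$ and letting $z\to\infty$ shows that $\sum_lp(\gamma_l)/\pi'(\gamma_l)=0$ if $\deg p\le N-2$. This applies to $Sfg$ and $\gamma Sfg$, whose degrees are at most $2k+1$. Taking $p=\gamma S$ and $z=-\omega$ gives (7). □

Let $E=(E_1,E_2)$ be a pair of subspaces $E_i\subseteq H_i$. We say that a pair in $\mathcal L\times\mathcal L^\perp$ has *type $(j,E)$* if its representation (5), (6) satisfies $f,g,\gamma g\in\mathcal R_j$ and $\zeta_i\in E_i$. The following lemma allows us to change the model without changing the solutions already computed.

**Lemma 4.3:** *Let $(\nu,J_1,J_2)$ be a model, and suppose that $\dim E_i\le2k$ and $E_i\perp J_i\mathcal R_j$. Let $\nu'$ be positive weights that give the same two inner products (4) on $\mathcal R_j$. Then there is a model $(\nu',J_1',J_2')$ with the following properties.*

*(i) $J_i'=J_i$ on $\mathcal R_j$, and $J_i'\mathcal F\perp E_i$.*

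*(ii) Every pair of type $(j,E)$ for the old model is a pair of type $(j,E)$ for the new one.*

*(iii) If $j<k$, $\bar w_i,\bar h_i\in J_i\mathcal R_j+E_i$ and $\omega_{j+1}=\det(w_1)/\det(w_2)$, then the solution of (3) for the new model has type $(j+1,E)$.*

***Proof:*** The orthogonal complement of $J_i\mathcal R_j+E_i$ in $H_i$ has dimension at least $N-\dim\mathcal R_j$. So the restriction of $J_i$ to $\mathcal R_j$ extends to an isometry for $\nu'$ that satisfies (i). Property (ii) follows from (i), (5) and (6), since $\nu'[\gamma g]=\nu[\gamma g]$ for $g\in\mathcal R_j$.

For (iii), put $d_i=\det(w_i)$. By (1) and (3),
$$\overline{\Delta x}_i+d_i\overline{\Delta s}_i\in J_i'\mathcal R_j+E_i.$$
Inserting (5) and (6), we obtain $\zeta_i\in E_i$ and
$$f+d_1g\in\mathcal R_j,\qquad-f+d_2\gamma g\in\mathcal R_j.$$Adding these gives $(\gamma+\omega_{j+1})g\in\mathcal R_j$. Hence $g$, $\gamma g$ and $f$ belong to $\mathcal R_{j+1}$. □

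We can now prove the lower bound.

**Theorem 4.4:** *Let $r\ge4$, $k\ge0$, $N=2k+3$ and $\epsilon_k=(68N)^{-(N+1)3^k}$. Let $V$ be the product of $\mathbb R^{r-4}$ and two Lorentz factors of dimension at least $4k+4$. For every method that solves at most $k$ NT systems, there are two problems in $\mathcal P(V,2/3)$ on which it receives the same answers and whose optimal values differ by more than $2\epsilon_k$. In particular, it fails to find an $\epsilon_k$-solution of one of them.*

***Proof:*** We may assume $r=4$. Otherwise we include $\mathbb R^{r-4}$ in $\mathcal L$, which splits the systems and leaves the optimal value unchanged.

Put $\eta_j=(68N)^{-(N+1)3^{j-1}}$. Then $\eta_j=\eta_1\prod_{i<j}\eta_i^2$ and $\eta_{k+1}=\epsilon_k$. We start with $\nu_l=1/N$, arbitrary maps satisfying (4), and $E_i=\{0\}$. After $j$ systems we maintain a model with three properties:

- $\dim E_i\le2j$ and $E_i\perp J_i\mathcal F$;
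- all answers given so far are pairs of type $(j,E)$;
- $|\psi(\omega_i)|\ge\eta_i$ for $i\le j$.

By uniqueness in (3), the second property implies that all answers are correct for the current model. We shall perturb the weights at most $k+1<N$ times, so they stay positive by Lemma 4.2.

*An estimate.* Suppose that the properties hold after $j-1$ systems, where $j\le k+1$, and that $|\psi(\omega)|<\eta_j$. By Lemma 4.1, $\omega\in[1/2,2]$. Since $\eta_j\le\eta_i/2$ for $i<j$, the same lemma gives $|\omega-\omega_i|\ge\eta_i/4$. Therefore
$$|q_i(-\omega)|\ge\frac{|\omega-\omega_i|}{4+|\omega-\omega_i|}\ge\frac{\eta_i}{17}.$$
As $|\pi(-\omega)|\le4^N$ and $2(j-1)\le N$, we get
$$\frac{\sigma Q_{j-1}(-\omega)^2}{|\pi(-\omega)|}\ge N^{-N-1}68^{-N}\prod_{i<j}\eta_i^2=68\eta_j. \tag{8}$$

*The $j$th system.* Let it be $(w,h)$, and put $\omega_j=\det(w_1)/\det(w_2)$. Enlarge $E_i$ by the components of $\bar w_i$ and $\bar h_i$ orthogonal to $J_i\mathcal R_{j-1}$.

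If $|\psi(\omega_j)|\ge\eta_j$, keep the weights. Otherwise perturb them by $Q_{j-1}^2q_j$. The function (7) vanishes to second order at $\omega_1,\dots,\omega_{j-1}$, so $\psi$ is unchanged there. By (8), the change in $\psi(\omega_j)$ has absolute value
$$\frac{\omega_j^2(1+\omega_j)}{2+\omega_j}\cdot\frac{\sigma Q_{j-1}(-\omega_j)^2}{|\pi(-\omega_j)|}\ge\frac{68}{8}\eta_j>2\eta_j.$$
In both cases $|\psi(\omega_j)|\ge\eta_j$ now holds. We pass to the model given by Lemma 4.3 and return its solution of the system. The three properties then hold for $j$.

*The two problems.* The first problem is the model obtained after $k$ systems. Let $\omega$ be the zero of its function $\psi$. Perturb the weights by $\pm Q_k^2$, with the sign that makes (7) positive at $\omega$. Lemma 4.3 gives a second model with the same answers.

By (8) and $\omega^2/(1+\omega)\ge1/6$, the number $\kappa^2=\max\phi$ increases by more than $11\epsilon_k$. The derivative of $4\kappa/(1+\kappa)$ with respect to $\kappa^2$ is at least $1/2$ for $\kappa\le1$. Hence the optimal values differ by more than $2\epsilon_k$. Finally, in an $\epsilon_k$-solution $\operatorname{tr}x$ is within $\epsilon_k$ of the optimal value, so one output cannot serve for both problems. □

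## 5. New primal–dual algorithm

From now on, $V$ is arbitrary with $n\ge1$, and $0<\epsilon\le1$. The algorithm treats the cone $K_R$ exactly and penalizes violations of the Lorentz cones. Put
$$\mathcal X=\{x\in e+\mathcal L:x_R\in K_R\},\qquad\mathcal S=\{s\in e+\mathcal L^\perp:s_R\in K_R\}.$$
For positive multipliers $z=(\alpha,\beta)\in\mathbb R^{2n}$, define
$$F(x,s;z)=\langle x,s\rangle+\sum_i\beta_i\big(\|\bar x_i\|-t_i(x)\big)+\sum_i\alpha_i\big(\|\bar s_i\|-t_i(s)\big).$$
This function is affine in $z$ and, by (2), convex on $\mathcal X\times\mathcal S$. We use the parameters
$$\eta=\frac{\epsilon}{3r^2},\qquad\theta=(r+1)\eta,\qquad\rho=4(2n+1)^2,\qquad Z=\left[\tfrac14\max\{\chi,\eta\},\,2r\right]^{2n}.$$
The aim is a pair with $F\le\eta$ on all of $Z$. We achieve this on one box at a time.

To choose the boxes, give each $z\in Z$ an extra coordinate $z_0=1$ and put $u(z)=(\lfloor\log_2z_l\rfloor)_{l=0}^{2n}$. For $c\in\mathbb R^{2n+1}$, the $l$th *sector* at $c$ is the set of vectors $u$ with $u_l-c_l=\max_m(u_m-c_m)$. The following fact about tropical medians is known [15]; we include its short proof.

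**Lemma 5.1:** *For every finite set $U\subset\mathbb R^{2n+1}$ there is a point $c$ with $c_0=0$ such that each sector at $c$ contains at least $|U|/(2n+1)$ points of $U$.*

***Proof:*** The function
$$c\mapsto\sum_{u\in U}\Big(\max_m(u_m-c_m)-\frac1{2n+1}\sum_m(u_m-c_m)\Big)$$
is nonnegative, convex and piecewise linear. It is unchanged when a constant is added to all coordinates, so it has a minimizer with $c_0=0$. There its derivative in the direction of decreasing $c_l$ is nonnegative. This derivative is the number of points of $U$ in the $l$th sector minus $|U|/(2n+1)$. □

For a nonempty set $C\subseteq Z$, apply the lemma to $U=u(C)$. The *box of $C$* is
$$B=B_1\times B_2=\{z:\ \rho^{-1/2}2^{c_l}\le z_l\le\rho^{1/2}2^{c_l},\ l=1,\dots,2n\},$$
where $B_1$ and $B_2$ are the ranges of $\alpha$ and $\beta$. Corresponding coordinates of two points of $B$ differ by a factor of at most $\rho$.

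Put $t(x)=(t_i(x))_{i=1}^n$ and
$$G_i(x,\alpha)=\frac{\|\bar x_i\|^2}{2\alpha_i}+\frac{\alpha_i}2-t_i(x).$$
With the box we associate the convex functions
$$\Phi(x,\alpha)=\operatorname{tr}x-\frac r2+\frac12\|t(x)-\alpha\|^2+\max_{\beta'\in B_2}\sum_i\beta_i'G_i(x,\alpha)\qquad\text{on }\mathcal X\times B_1,$$
$$\Psi(s,\beta)=\operatorname{tr}s-\frac r2+\frac12\|t(s)-\beta\|^2+\max_{\alpha'\in B_1}\sum_i\alpha_i'G_i(s,\beta)\qquad\text{on }\mathcal S\times B_2.$$
Both have compact sublevel sets. Since $G_i(x,\alpha)\ge\|\bar x_i\|-t_i(x)$, we have
$$F(x,s;z)\le\Phi(x,\alpha)+\Psi(s,\beta)\qquad\text{for all }z\in B. \tag{9}$$

For given $(\alpha,\beta)$ we use the scaling point with $w_R=e_R$ and $w_i=\sqrt{\alpha_i/\beta_i}\,e_i$. For a block subspace $W$, let $L(W)$ and $M(W)$ be the spaces of the vectors $\Delta x$ and $\Delta s$ obtained from (3) with $h\in W$. They are computed with $\dim W$ systems. Figure 1 states the method.

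> **begin**
>
> &emsp;$C:=Z$;
>
> &emsp;**while** $C\ne\emptyset$ **do begin**
>
> &emsp;&emsp;$B:=$ the box of $C$; $x:=e$; $s:=e$; choose $(\alpha,\beta)\in B$;
>
> &emsp;&emsp;**while** $\Phi(x,\alpha)+\Psi(s,\beta)>\eta$ **do begin**
>
> &emsp;&emsp;&emsp;$w:=$ the scaling point of $(\alpha,\beta)$;
>
> &emsp;&emsp;&emsp;$W_1:=$ the smallest block subspace containing $x$ and $s$;
>
> &emsp;&emsp;&emsp;$W_2:=$ the smallest block subspace containing $W_1$ and $L(W_1)$;
>
> &emsp;&emsp;&emsp;$(x,\alpha):=$ a minimizer of $\Phi$ subject to $x\in e+L(W_2)$;
>
> &emsp;&emsp;&emsp;$(s,\beta):=$ a minimizer of $\Psi$ subject to $s\in e+M(W_2)$;
>
> &emsp;&emsp;**end**
>
> &emsp;&emsp;store $(x,s)$; $C:=\{z\in C:F(x,s;z)>\eta\}$;
>
> &emsp;**end**
>
> &emsp;$(x,s):=$ a convex combination of the stored pairs with $F(x,s;\cdot)\le\eta$ on $Z$;
>
> &emsp;**return** $(x+\theta e,\ s+\theta e)/(1+\theta)$;
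>
> **end.**

**Figure 1.** An algorithm that solves few NT systems.

## 6. Analysis of the algorithm

We first fix a box $B$ and study the inner loop. The first lemma shows that $\Phi$ and $\Psi$ form a primal–dual pair.

**Lemma 6.1:** *On their domains,*
$$\Phi(x,\alpha)+\Psi(s,\beta)\ge\frac12\sum_i\alpha_i\beta_i\left\|\frac{\bar x_i}{\alpha_i}+\frac{\bar s_i}{\beta_i}\right\|^2. \tag{10}$$
*Moreover, there are points with $\Phi(x^*,\alpha^*)+\Psi(s^*,\beta^*)=0$.*

***Proof:*** Take $\beta'=\beta$ and $\alpha'=\alpha$ in the two maxima. By (2), the resulting lower bound for $\Phi+\Psi$ equals
$$\langle x_R,s_R\rangle+\frac12\|t(x)+t(s)-\alpha-\beta\|^2+\frac12\sum_i\alpha_i\beta_i\left\|\frac{\bar x_i}{\alpha_i}+\frac{\bar s_i}{\beta_i}\right\|^2. \tag{11}$$
This proves (10).

Let $(x^*,\alpha^*)$ minimize $\Phi$. The expression under the maximum is affine in $\beta'$, so every subgradient of $\Phi$ is the gradient obtained by fixing $\beta'$ at some maximizer. Since $e$ is strictly feasible, the optimality conditions give a maximizer $\beta^*$ and an element $s_R^*\in K_R$ with $\langle x_R^*,s_R^*\rangle=0$, such that the gradient in $x$ minus $s_R^*$ lies in $\mathcal L^\perp$. Complete $s_R^*$ to a vector $s^*$ by setting
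$$t(s^*)=\alpha^*+\beta^*-t(x^*),\qquad\bar s_i^*=-\beta_i^*\bar x_i^*/\alpha_i^*.$$
The condition on the gradient then reads $e-s^*\in\mathcal L^\perp$, so $s^*\in\mathcal S$.

The gradient in $\alpha$ has the components $-G_i(s^*,\beta^*)$. Thus the optimality condition in $\alpha$ says that $\alpha^*$ attains the maximum in $\Psi(s^*,\beta^*)$. Consequently $\Phi+\Psi$ equals (11) at these points, and all three terms vanish. □

We fix these points for the whole inner loop and put
$$y_i=\bar x_i^*/\alpha_i^*=-\bar s_i^*/\beta_i^*.$$
Consider an inner iteration that starts at $(x,\alpha,s,\beta)$. Let $\Gamma$ and $\Gamma_+$ be the values of $\Phi+\Psi$ before and after it.

The map $D=P(w)$ is the identity on $V_R$ and multiplication by $\alpha_i/\beta_i$ on $V_i$. It preserves every block subspace. We introduce the norms
$$\|\xi\|_p^2=\langle\xi,D^{-1}\xi\rangle,\qquad\|\xi\|_d^2=\langle\xi,D\xi\rangle,$$
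and the corresponding distances $\operatorname{dist}_p$ and $\operatorname{dist}_d$.

In (3) we have $\Delta x=\Pi h$, where $\Pi$ is the $p$-orthogonal projection onto $\mathcal L$. Symmetrically, $\Delta s$ is the $d$-orthogonal projection of $D^{-1}h$ onto $\mathcal L^\perp$. Since $\Delta s=D^{-1}(h-\Delta x)$, the space $W_2$ also contains $M(W_1)$.

The next lemma bounds the loss caused by restricting the minimization to the computed subspaces.

**Lemma 6.2:** *For all $(x',\alpha')\in\mathcal X\times B_1$ and $(s',\beta')\in\mathcal S\times B_2$,*
$$\Gamma_+\le\Phi(x',\alpha')+\Psi(s',\beta')+\frac{\rho^2}2\left(\operatorname{dist}_p(x',W_2)^2+\operatorname{dist}_d(s',W_2)^2\right).$$

***Proof:*** Let $x''-e$ be the $p$-orthogonal projection of $x'-e$ onto $L(W_2)=\Pi W_2$. The vector $x'-x''$ lies in $\mathcal L$ and is $p$-orthogonal to $\Pi W_2$, hence also to $W_2$. So $x'$ and $x''$ have the same component in $W_2$. In particular, they have the same component in $V_0$, and $x''\in\mathcal X$.

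Let $\xi$ be the component of $x''$ orthogonal to $W_2$. From $\|x''-e\|_p\le\|x'-e\|_p$ we get $\|\xi\|_p\le\operatorname{dist}_p(x',W_2)$. As $W_2$ is a block subspace,
$$\|\bar x_i''\|^2\le\|\bar x_i'\|^2+\|\xi_i\|^2.$$
Every $\beta''\in B_2$ satisfies $\beta_i''/\alpha_i'\le\rho^2\beta_i/\alpha_i$. Therefore
$$\Phi(x'',\alpha')\le\Phi(x',\alpha')+\frac{\rho^2}2\|\xi\|_p^2.$$
Adding the symmetric estimate for $\Psi$ completes the proof. □

We now prove two rates of convergence. The first always holds. The second is much faster whenever $\Gamma$ is far from at most $2n$ exceptional values, and it takes the place of a nondegeneracy assumption.

**Lemma 6.3:** *Every inner iteration satisfies*
$$\Gamma_+\le\left(1-\frac1{4\rho^3}\right)\Gamma. \tag{12}$$
*Furthermore, there is a set $T$ of at most $2n$ positive numbers, depending only on the problem and the box, with the following property. If $0<\delta<1$ and $T\cap(\delta\Gamma,\Gamma/\delta)=\emptyset$, then*
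$$\Gamma_+\le\rho^9\delta\,\Gamma. \tag{13}$$

***Proof:*** Apply (10) to $(x,\alpha,s^*,\beta^*)$ and to $(x^*,\alpha^*,s,\beta)$, and add the results:
$$\sum_i\alpha_i\beta_i^*\left\|\frac{\bar x_i}{\alpha_i}-y_i\right\|^2+\sum_i\alpha_i^*\beta_i\left\|\frac{\bar s_i}{\beta_i}+y_i\right\|^2\le2\Gamma. \tag{14}$$
The space $W_1$ contains $V_0$ and all the vectors $\bar x_i$ and $\bar s_i$. Comparing $\bar x_i^*$ with $-\alpha_i^*\bar s_i/\beta_i$, and $\bar s_i^*$ with $-\beta_i^*\bar x_i/\alpha_i$, we obtain
$$\operatorname{dist}_p(x^*,W_1)^2+\operatorname{dist}_d(s^*,W_1)^2\le2\rho\Gamma. \tag{15}$$
Apply Lemma 6.2 to $(1-\lambda)(x,\alpha,s,\beta)+\lambda(x^*,\alpha^*,s^*,\beta^*)$. Convexity and (15) give
$$\Gamma_+\le(1-\lambda+\lambda^2\rho^3)\Gamma.$$
The choice $\lambda=1/(2\rho^3)$ proves (12).

To prove (13), define two positive semidefinite quadratic forms on $\mathbb R^n$:
$$\mathcal Q_p(a)=\min_{\ell\in\mathcal L}\sum_i\frac{\beta_i^*}{\alpha_i^*}\|a_i\bar x_i^*-\bar\ell_i\|^2,\qquad\mathcal Q_d(a)=\min_{m\in\mathcal L^\perp}\sum_i\frac{\alpha_i^*}{\beta_i^*}\|a_i\bar s_i^*-\bar m_i\|^2.$$
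They do not depend on the iteration. Let $T$ be the set of their positive eigenvalues.

Take $a_i=\alpha_i/\alpha_i^*\in[1/\rho,\rho]$. The choice $\ell=x-e$ and (14) show that $\mathcal Q_p(a)\le2\rho\Gamma$. Split $a=a'+a''$ along the eigenspaces of $\mathcal Q_p$, so that $a'$ belongs to the eigenvalues at most $\delta\Gamma$ and $a''$ to those at least $\Gamma/\delta$. Then
$$\mathcal Q_p(a')\le n\rho^2\delta\Gamma,\qquad\|a''\|^2\le2\rho\delta.$$
For every block subspace $W$ and every $b\in\mathbb R^n$,
$$\operatorname{dist}_p\Big(\sum_ib_i\bar x_i^*,W\Big)^2=\sum_ib_i^2\operatorname{dist}_p(\bar x_i^*,W)^2. \tag{16}$$
Put $X=\sum_ia_i\bar x_i^*=\sum_i\alpha_iy_i$ and $\Theta=2\rho^2\sqrt{n\delta\Gamma}$. By (15) and (16),
$$\operatorname{dist}_p(X,\mathcal L+W_1)\le\rho\sqrt{\mathcal Q_p(a')}+\|a''\|\operatorname{dist}_p(x^*,W_1)\le(\sqrt n\,\rho^2+2\rho)\sqrt{\delta\Gamma}\le\Theta.$$
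Symmetrically, $S=-\sum_i\beta_iy_i$ satisfies $\operatorname{dist}_d(S,\mathcal L^\perp+W_1)\le\Theta$. Hence we can write
$$X=\ell+h+\xi,\qquad S=m+h'+\xi',$$
with $\ell\in\mathcal L$, $m\in\mathcal L^\perp$, $h,h'\in W_1$, $\|\xi\|_p\le\Theta$ and $\|\xi'\|_d\le\Theta$.

By construction, $X+DS=0$. Applying $\Pi$ to this identity gives
$$\ell=-\Pi(h+Dh')-\Pi(\xi+D\xi').$$
The first term lies in $L(W_1)\subseteq W_2$, and the second has $p$-norm at most $2\Theta$. Thus $\operatorname{dist}_p(X,W_2)\le3\Theta$. Using (16) and $a_i\ge1/\rho$, we conclude that
$$\operatorname{dist}_p(x^*,W_2)\le3\rho\Theta.$$
By symmetry, the same bound holds for $\operatorname{dist}_d(s^*,W_2)$. Lemma 6.2 now yields
$$\Gamma_+\le9\rho^4\Theta^2=36n\rho^8\delta\Gamma.$$
Since $36n\le\rho$, this proves (13). □

For $0<t\le1$, write $\Lambda(t)=\log\log(8r/t)$. The next lemma counts the inner iterations.

**Lemma 6.4:** *If $B$ meets $Z$, then the inner loop performs $O(r\Lambda(\epsilon)+r^7\log r)$ iterations. Each of them solves $O(r^3)$ NT systems.*

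***Proof:*** All coordinates in $B$ are at most $2r\rho$. Since $\bar e_i=0$, the initial value $\Gamma_0$ is bounded by a polynomial in $r$.

Let $T'=\{\log t:t\in T\}\cup\{\log\Gamma_0\}$. For each iteration, let $d$ be the distance from $\log\Gamma$ to $T'$. As $\eta<\Gamma\le\Gamma_0$, we have $d\le\log(\Gamma_0/\eta)$.

By (12), every iteration decreases $\log\Gamma$ by at least $1/(4\rho^3)$. Hence only $O(n\rho^3\log\rho)=O(r^7\log r)$ iterations have $d\le18\log\rho$.

If $d>18\log\rho$, then (13) with $\delta=\exp(-d)$ shows that $\log\Gamma$ decreases by at least $d/2$. The values of $\log\Gamma$ with $2^j\le d<2^{j+1}$ lie in $2|T'|$ intervals of length $2^j$, and at most three such iterations start in each interval. There are $O(\Lambda(\epsilon))$ possible values of $j$. This proves the first claim.

The second claim follows from $\dim W_1\le3r^2+2n$ and $\dim W_2\le(n+1)\dim W_1$. □

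We turn to the outer loop.

**Lemma 6.5:** *Every box chosen by the algorithm meets $Z$. The number of outer iterations is $O(r^2\Lambda(\max\{\chi,\epsilon\}))$.*

***Proof:*** Let $B$ be the box of $C$, and let $c$ be the point that defines it. We claim that a convex set $C'\subseteq Z$ meets $B$ whenever $u(C')$ meets every sector at $c$.

For $l=0,\dots,2n$, choose $z^l\in C'$ with $u(z^l)$ in the $l$th sector, and put $M_l=\max_mz_m^l2^{-c_m}$. Then $z_l^l2^{-c_l}\ge M_l/2$. So the vector $\hat z=\sum_lz^l/M_l$ satisfies
$$\tfrac12\le\hat z_m2^{-c_m}\le2n+1,\qquad m=0,\dots,2n.$$
Since $z_0^l=1$, the point $\hat z/\hat z_0$ is a convex combination of the points $z^l$. Since $c_0=0$ and $\rho^{1/2}=2(2n+1)$, it lies in $B$. This proves the claim.

The set $C$ is always convex. By Lemma 5.1 and the claim, $B$ meets $C$, and hence $Z$. By (9), the updated set $C$ is disjoint from $B$. Its image under $u$ therefore misses an entire sector. So each outer iteration multiplies $|u(C)|$ by at most $1-1/(2n+1)$. Initially,
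$$\log|u(Z)|=O(n\Lambda(\max\{\chi,\epsilon\})),$$
and the bound follows. □

It remains to verify the last two lines of Figure 1.

**Lemma 6.6:** *The required convex combination exists. If the problem belongs to $\mathcal P(V,\chi)$, then the returned pair is an $\epsilon$-solution.*

***Proof:*** Let $(x^j,s^j)$ be the stored pairs. At termination, $\min_jF(x^j,s^j;z)\le\eta$ for every $z\in Z$. By the minimax theorem, some convex combination of these affine functions is at most $\eta$ on $Z$. By convexity, the same combination $(x,s)$ of the pairs satisfies $F(x,s;\cdot)\le\eta$ on $Z$. We abbreviate this function to $F(\cdot)$.

Take an optimal pair $(\hat x,\hat s)$ as in Definition 2, and put
$$(x',s')=(1-\eta)(\hat x,\hat s)+\eta(e,e),\qquad z'=(t(x'),t(s')).$$
By (2), $\langle x',s'\rangle=r\eta$. Every coordinate of $z'$ lies between $\max\{\chi,\eta\}/\sqrt2$ and $\sqrt2\,r$. As $r\ge2$, the set $Z$ contains $z'/2$ and every vector obtained by adding $1$ to one coordinate of $z'$.

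Since $s'\in K$ and $x_R\in K_R$,
$$\langle x,s'\rangle\ge\sum_it_i(s')\big(t_i(x)-\|\bar x_i\|\big),$$
and the symmetric inequality holds for $\langle x',s\rangle$. By (2),
$$\langle x,s'\rangle+\langle x',s\rangle=\langle x,s\rangle+r\eta.$$
These relations give $F(z')\ge-r\eta$.

Because $F$ is affine, each of its coefficients $\|\bar x_i\|-t_i(x)$ and $\|\bar s_i\|-t_i(s)$ is therefore at most $(r+1)\eta=\theta$. Hence the returned pair is feasible. Moreover,
$$\langle x,s\rangle=2F(z'/2)-F(z')\le(r+2)\eta.$$
By (2), the gap of the returned pair is
$$\frac{\langle x,s\rangle+r\theta}{1+\theta}\le(r^2+2r+2)\eta\le\epsilon.\qquad\square$$

Lemmas 6.4–6.6 together give the upper bound.

**Theorem 6.7:** *Let $V$ have rank $r$ and at least one Lorentz factor. Let $0<\epsilon\le1$ and $0\le\chi\le1$. For every problem in $\mathcal P(V,\chi)$, the method in Figure 1 returns an $\epsilon$-solution after solving*
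$$O\Big(r^6\,\Lambda(\max\{\chi,\epsilon\})\,\big(\Lambda(\epsilon)+r^6\log r\big)\Big)$$
*NT systems. The implied constant is absolute.*

In Theorem 4.4 we have $\log\log(1/\epsilon_k)=k\log3+O(\log k)$ as $k\to\infty$. Combining the two theorems with Lemma 3.1, we obtain the following result.

**Corollary 6.8:** *Fix $r\ge4$ and let $\epsilon\to0$. Then*
$$(1-o(1))\log_3\log\frac1\epsilon\ \le\ \mathcal N(r,0,\epsilon)\ =\ O\left(\Big(\log\log\frac1\epsilon\Big)^2\right).$$
*For every fixed $\chi\in(0,2/3]$,*
$$\mathcal N(r,\chi,\epsilon)=\Theta\left(\log\log\frac1\epsilon\right).$$
*For $r\le3$, the number $\mathcal N(r,0,\epsilon)$ is bounded.*

## 7. Conclusion

We studied how far the bound of Takács and Darvay can be improved by deterministic methods that access the constraints through NT systems, when only these systems are counted. The factor $\log(1/\epsilon)$ can be replaced by $(\log\log(1/\epsilon))^2$ on every symmetric cone, while the dependence on the rank stays polynomial. From rank four onwards, no such method can go below the order $\log\log(1/\epsilon)$ uniformly in the dimension, whatever transformations, scaling points and step lengths it uses.

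Three questions remain open. First, for $\chi=0$ our bounds differ by one factor $\log\log(1/\epsilon)$. Second, the power of $r$ in Theorem 6.7 has not been optimized, so the theorem improves on [7] only when $\log(1/\epsilon)$ exceeds a power of $r$. Third, we do not know whether a doubly logarithmic bound can be attained using only the directions generated by $\varphi(v^2)=\varphi(v)$.
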